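# BASIS-FREE DECOMPOSITIONS FOR THREE-WAY ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Leurgans, Ross, and Abel fits a sum of $F$ rank-1 arrays to an $I$-by-$J$-by-$K$ array. It reproduces arrays that satisfy their identifiability conditions, but its fit to nearby arrays depends on the bases in which the data are recorded. We determine when some other algorithm avoids this dependence. Let $F,K\ge2$ and $I,J\ge F$. A *decomposition* is a differentiable local retraction onto the arrays satisfying those conditions, and it is *direct* if the fitted array is a rational function of the data. A decomposition that commutes locally with changes of basis in all three ways exists if and only if $I=J=F\ge K$. A direct one exists if and only if, in addition, either $K=2$, or $K\le F-2$ and $\gcd(K,F^2)\le2$. The degree of an algebraic one is a multiple of $\gcd(F,K,K(K-1)/2)$, and this bound is attained when $K$ is squarefree and $K\le F-2$. For symmetric $F$-by-$F$ slabs with $K\le F-2$, a direct one always exists.

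**Key words.** multiway arrays, canonical polyadic decomposition, matrix pencils, equivariance, covariants

**AMS subject classifications.** 15A69, 15A72, 14L30, 62H25

## 1. Introduction

This paper asks whether the trilinear model can be fitted by a direct method whose result depends only on the underlying tensor, and not on the array that represents it. Leurgans, Ross, and Abel [7] recover the parameters of the model from the eigenvectors of a matrix built from two weighted sums of slabs. They remark that algorithms that agree on the model can differ away from it. They prove that their own fit survives an exchange of the first two ways [7, Prop. 5.1], and they close by distinguishing arrays from tensors. Their fit does not survive a change of basis in the third way, because the weights refer to a basis. One might hope to repair this by computing the weights from the data, or by using a different direct method. We show that whether this can be done depends on the common divisors of the dimensions. For example, an $F$-term fit to $F$-by-$F$-by-3 arrays can be both direct and basis-free when $F=5,7,8,10,11,\ldots$, but not when $F=2,3,4,6,9,12,\ldots$.

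Section 2 reviews the model and the algorithm of [7]. Section 3 defines basis-free decompositions and states the classification. Three obstructions are proven in §4, and §5 constructs decompositions in the cases that remain. Section 6 treats symmetric slabs and four-way arrays. Section 7 compares the results with earlier work, including work on division algebras from which one of our techniques comes.

The question has a simple interpretation. If the slabs are measurements on $K$ mixtures, a change of basis in the third way replaces them by $K$ linear recombinations that carry the same information. A basis-free fit reports the same components for both versions of the data. Least squares lacks this property because it uses an inner product, and methods based on eigenvectors usually lack it because they use preferred weights. Our results say when some such extra structure is indispensable.

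## 2. Decompositions from two slabs

This section collects the facts from [7] that we need, in a form that displays their behavior under changes of basis. Throughout, $F,K\ge2$ and $I,J\ge F$.

Let $\mathcal Y$ be the space of real $I$-by-$J$-by-$K$ arrays. An array $Y$ has slabs $Y_k=Y[,,k]$, and $Y(w)=\sum_k w[k]Y_k$ for a $K$-vector $w$. The *model* $\mathcal M$ consists of the arrays

$$\mu=\sum_{f=1}^F\alpha_f\times\beta_f\times\gamma_f \tag{1}$$

for which the matrices $A$, $B$, and $\Gamma$, with columns $\alpha_f$, $\beta_f$, and $\gamma_f$, satisfy the identifiability conditions of [7]:

(IC1) $A$ has rank $F$.

(IC2) $B$ has rank $F$.

(IC3) Any two columns of $\Gamma$ span a plane.

The group $G=GL_I\times GL_J\times GL_K$ acts linearly on $\mathcal Y$, with $g=(P,Q,R)$ sending $\alpha\times\beta\times\gamma$ to $P\alpha\times Q\beta\times R\gamma$. Thus

$$(gY)(w)=P\,Y(R^Tw)\,Q^T. \tag{2}$$

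A subscript $\mathbb C$ indicates complex entries and parameters. *Generic* means outside a proper algebraic subset. The set $\mathcal M_{\mathbb C}$ is constructible and irreducible, and every nonempty relatively open subset of $\mathcal M$ is Zariski dense in it.

Suppose that $I=J=F$. A plane $\Pi$ of weight vectors *separates* $Y$ if it has a basis $w,w'$ such that $Y(w')$ is nonsingular and $\eta=Y(w)Y(w')^{-1}$ has $F$ distinct real eigenvalues. Let the columns of $\hat A$ be eigenvectors of $\eta$, let $\hat B^T=\hat A^{-1}Y(w')$, and let the $k$th row of $\hat\Gamma$ be the diagonal of $\hat A^{-1}Y_k\hat B^{-T}$. Denote the array (1) with these parameters by $\Psi(Y,\Pi)$. If $E_1,\ldots,E_F$ are the spectral projectors of $\eta$, then

$$\Psi(Y,\Pi)_k=\sum_{f=1}^F E_f\,Y_k\,Y(w')^{-1}E_f\,Y(w'). \tag{3}$$

When $w'=\mathbf 1_K$, this is the array fitted by steps 1–11 of [7, §5.1].

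**PROPOSITION 2.1.** *Suppose that $\Pi$ separates $Y$. Then $\Psi(Y,\Pi)$ lies in $\mathcal M$, does not depend on the choice of $w$ and $w'$, and equals $Y$ if $Y\in\mathcal M$. It is a rational function of $(Y,w,w')$ whose denominators do not vanish under the conditions above, and*

$$\Psi(gY,R^{-T}\Pi)=g\Psi(Y,\Pi). \tag{4}$$

*Proof.* If $\lambda_f$ is the $f$th eigenvalue, then $(w^T\hat\gamma_f,w'^T\hat\gamma_f)=(\lambda_f,1)$, so IC3 holds. The matrix $\hat A^{-1}Y(v)\hat B^{-T}$ is diagonal for every $v\in\Pi$. Another admissible basis therefore only reorders and rescales the columns of $\hat A$ and $\hat B$, which leaves $\Psi$ unchanged. If $Y$ is given by (1), then

$$\eta=A\operatorname{diag}(w^T\gamma_f/w'^T\gamma_f)A^{-1}, \tag{5}$$

and the construction returns the terms of (1). If $\chi$ is the characteristic polynomial of $\eta$, then $E_f=\operatorname{adj}(\lambda_fI-\eta)/\chi'(\lambda_f)$. The sum (3) is symmetric in the eigenvalues, so it is rational, and its denominators involve only $\det Y(w')$ and the discriminant of $\chi$. Equation (4) follows from (2). □

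By (5) and IC3, a generic plane separates any given $\mu\in\mathcal M$. Since simple eigenvectors vary continuously, *the terms of (1) are unique up to order and depend continuously on $\mu$.* The same argument applies over $\mathbb C$.

The conclusion also holds when $I$ or $J$ exceeds $F$. Near a given array, fix $F$-column matrices $U$ and $V$ with $U^TA$ and $V^TB$ nonsingular. The slabs $U^T\mu_kV$ determine $U^TA$, $V^TB$, and $\Gamma$ continuously, and $A$ and $B$ are then recovered from $\mu(w')V$ and $U^T\mu(w')$.

## 3. Basis-free decompositions

In this section we state what is required of an algorithm, and then the main result. Because the fitted array determines its terms, we identify an algorithm with the map from data to fitted array.

A *decomposition at* $\mu_0\in\mathcal M$ is a map $\Phi$ satisfying the first two conditions below. It is *basis-free* if it also satisfies the third.

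(DC1) $\Phi$ is a differentiable map from a neighborhood of $\mu_0$ in $\mathcal Y$ into $\mathcal M$.

(DC2) $\Phi(\mu)=\mu$ for all $\mu\in\mathcal M$ near $\mu_0$.

(DC3) $\Phi(gY)=g\Phi(Y)$ for all $Y$ near $\mu_0$ and all $g$ near the identity.

The conditions are deliberately local, so the negative results apply even to algorithms that work only near a single array.

A decomposition is *direct* if its entries are ratios of polynomials whose denominators are nonzero at $\mu_0$. An eigenvector calculation is permitted when, as in (3), the fit is symmetric in the eigenvalues. Thus the algorithm of [7] with fixed weights is direct when $I=J=F$, and by (4) it is basis-free in the first two ways. For a direct decomposition, DC3 is an identity of rational functions and so holds for every $g\in G_{\mathbb C}$.

More generally, $\Phi$ is *algebraic* if it is analytic on a ball and its entries are algebraic functions of the entries of $Y$. The complex Zariski closure of its graph is then irreducible and has the dimension of $\mathcal Y$. The number of points of this closure over a generic $Y$ is the *degree* of $\Phi$. It equals the degree of the field generated by $Y$ and $\Phi(Y)$ over the field generated by $Y$. Direct decompositions have degree 1. Define

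$$N_0=\gcd\bigl(F,\ K,\ K(K-1)/2\bigr).$$

We have $N_0>1$ exactly when $F$ and $K$ share an odd prime, or $F$ is even and $4\mid K$. Hence $N_0=1$ if and only if $\gcd(K,F^2)\le2$.

**THEOREM 3.1.** *Let $F,K\ge2$ and $I,J\ge F$.*

1. *A basis-free decomposition exists at some $\mu_0\in\mathcal M$ if and only if $I=J=F\ge K$. It can then be taken to be algebraic.*
2. *A direct basis-free decomposition exists at some $\mu_0\in\mathcal M$ if and only if $I=J=F$ and either $K=2$, or*
$$K\le F-2\quad\text{and}\quad\gcd(K,F^2)\le2.$$
3. *The degree of every algebraic basis-free decomposition is a multiple of $N_0$. Degree $N_0$ is attained if $I=J=F\ge K+2$ and $K$ is either squarefree or an odd divisor of $F$.*

*Whenever existence is asserted, it holds at generic $\mu_0$.*

The proof occupies §§4 and 5.

## 4. Mathematical obstructions

This section proves the negative statements. Theorem 4.1 excludes any way with more than $F$ levels. Theorem 4.2 gives the divisibility of the degree, which also excludes direct decompositions when $K=F\ge3$. Theorem 4.4 excludes them when $K=F-1\ge3$, although $N_0=1$ in that case.

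**THEOREM 4.1.** *If one of $I$, $J$, and $K$ exceeds $F$, no decomposition is basis-free.*

*Proof.* Suppose that $I>F$ and that $\Phi$ is basis-free at $\mu_0$. Let $L$ be its derivative there. Choose $I$-vectors $\ell$ and $e$ with $\ell^TA=0$ and $\ell^Te=1$. For every $I$-vector $a$, the changes of basis $\exp(ta\ell^T)$ in the first way fix $\mu_0$. By DC3, $L$ commutes with $a\ell^T$. Applying this to $e\times M$, where $M$ is a $J$-by-$K$ matrix, gives

$$L(a\times M)=a\times\lambda(M),\qquad \lambda(M)=\ell^TL(e\times M), \tag{6}$$

where $\ell^T$ contracts the first way.

The matrix $\lambda(M)$ is the limit of $t^{-1}\ell^T\Phi(\mu_0+te\times M)$. For each $t$, this matrix lies in the span of the $F$ matrices $\beta_f(t)\times\gamma_f(t)$ belonging to the fitted array. By §2, these can be chosen to converge to the linearly independent matrices $\beta_f\times\gamma_f$. Therefore, $\lambda(M)$ is in the span of the $\beta_f\times\gamma_f$.

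On the other hand, $\mu_0+t\alpha_1\times\beta_2\times\gamma_1$ lies in $\mathcal M$, so DC2 implies that $L$ fixes $\alpha_1\times\beta_2\times\gamma_1$. By (6), $\beta_2\times\gamma_1$ is in the span of the $\beta_f\times\gamma_f$. Condition IC2 then makes $\gamma_1$ a multiple of $\gamma_2$, contrary to IC3.

The case $J>F$ is symmetric. If $K>F$, the same argument with $\ell^T\Gamma=0$ puts $\alpha_1\times\beta_2$ in the span of the $\alpha_f\times\beta_f$, contrary to IC1 and IC2. □

The Moore–Penrose inverse in [7] relies on inner products. Theorem 4.1 shows that some extra structure of this kind is unavoidable. From now on $I=J=F$.

The other two obstructions use one object. For $\nu\in\mathcal M_{\mathbb C}$ with parameters $A,B,\Gamma$, define

$$\mathcal E(\nu)=\{ADB^{-1}: D\text{ diagonal}\}.$$

The right factor is $B^{-1}$, whereas the slabs involve $B^T$. By §2, this $F$-dimensional space is well defined and depends continuously on $\nu$. If $g$ acts on $F$-by-$F$ matrices by

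$$M\mapsto PMQ^{-1}, \tag{7}$$

then $\mathcal E(g\nu)=g\mathcal E(\nu)$.

The subgroup $T=\{(aI,bI,cI):abc=1\}$ of $G_{\mathbb C}$ acts trivially on arrays, but it acts in (7) as multiplication by $a/b$. Call a finite-dimensional rational representation of $G_{\mathbb C}$ *admissible* if $T$ acts on it as multiplication by $a/b$.

**THEOREM 4.2.** *Let $\Phi$ be an algebraic map from a ball in $\mathcal Y$ into $\mathcal M$ that satisfies DC3 near the center of the ball. Then $N_0$ divides its degree $N$. The center need not lie in $\mathcal M$, and DC2 is not required.*

*Proof.* Let $Z$ be the Zariski closure of the graph. The graph over any smaller ball is Zariski dense in $Z$, so $gZ\subset Z$ for real $g$ near the identity. These $g$ are Zariski dense in $G_{\mathbb C}$, so $Z$ is invariant under $G_{\mathbb C}$. The points of $Z$ whose second coordinate is in $\mathcal M_{\mathbb C}$ form a dense constructible set. Hence the $N$ arrays $\nu_1,\ldots,\nu_N$ lying over a generic $Y$ all belong to $\mathcal M_{\mathbb C}$. Put

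$$\mathcal L(Y)=\sum_{j=1}^N\mathcal E(\nu_j)\otimes(1,\nu_j)^{\otimes(N-1)}\ \subset\ S=\mathbb C^{F\times F}\otimes(\mathbb C\oplus\mathcal Y_{\mathbb C})^{\otimes(N-1)}.$$

Polynomials of degree at most $N-1$ interpolate at $N$ distinct points, so the sum is direct and has dimension $NF$. The representation $S$ is admissible, and $\mathcal L(gY)=g\mathcal L(Y)$. As a single-valued map to a Grassmannian with constructible graph, $\mathcal L$ is generically rational.

Let $\mathcal S$ be the set of polynomial maps $s:\mathcal Y_{\mathbb C}\to S$ with $s(Y)\in\mathcal L(Y)$ for generic $Y$. This is a finitely generated module over the polynomial ring $\mathbb C[\mathcal Y]$. Clearing denominators in a rational basis of $\mathcal L$ shows that its rank is $NF$. The group acts on it by $(gs)(Y)=g\,s(g^{-1}Y)$, and the central elements $(I,I,t^{-1}I)$ give it a grading.

By Hilbert's syzygy theorem [3, Chap. 19], the minimal graded free resolution of $\mathcal S$ is finite. Its $i$th term has rank $\dim\operatorname{Tor}_i(\mathcal S,\mathbb C)$, so

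$$NF=\sum_i(-1)^i\dim\operatorname{Tor}_i(\mathcal S,\mathbb C). \tag{8}$$

The spaces in (8) are the homology of the Koszul complex $\mathcal S\otimes\bigwedge^i\mathcal Y_{\mathbb C}^*$, whose maps commute with $G_{\mathbb C}$. Since $T$ acts trivially on $\mathcal Y_{\mathbb C}$, these spaces are admissible. By Lemma 4.3 below, for every prime $p$ dividing $N_0$, the number $NF$ is divisible by the power of $p$ in $N_0F$. Therefore, $N_0\mid N$. □

**LEMMA 4.3.** *Let $p$ be a prime dividing $N_0$, and let $p^m$ and $p^n$ be the powers of $p$ in $F$ and $N_0$. Then $p^{m+n}$ divides the dimension of every admissible representation.*

*Proof.* Suppose that $tI\in GL_r$ acts as $t^d$ on a representation $V$. The determinant of the representation is a power of $\det$. Evaluating it at $tI$ gives

$$r\mid d\dim V. \tag{9}$$

It suffices to treat an irreducible admissible representation $V_1\otimes V_2\otimes V_3$. Admissibility forces the exponents of the three factors to be $d+1$, $d-1$, and $d$ for some integer $d$. We apply (9) to each factor.

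If $p\mid d$, then $p^m$ divides both $\dim V_1$ and $\dim V_2$, and $m\ge n$.

If $p\nmid d$ and $p$ is odd, then $p^n\mid\dim V_3$. At least one of $d\pm1$ is prime to $p$, so $p^m$ divides $\dim V_1$ or $\dim V_2$.

If $p=2$ and $d$ is odd, then $2^{n+1}\mid K$ by the definition of $N_0$, so $2^{n+1}\mid\dim V_3$. One of $d\pm1$ is twice an odd number, so $2^{m-1}$ divides $\dim V_1$ or $\dim V_2$. □

Because Theorem 4.2 needs only one ball, branching does not avoid it. Suppose that a program of bounded length chooses a separating plane using arithmetic, comparisons, and real roots of polynomials of degree less than $p$, and then applies (3). On some ball its comparisons have constant outcomes and its roots are analytic. There its output lies in a tower of field extensions of degrees less than $p$. If $p$ is a prime dividing $N_0$, the program cannot be basis-free.

**THEOREM 4.4.** *If $K=F-1\ge3$, no direct decomposition is basis-free.*

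*Proof.* Let $\mu=\sum_f e_f\times e_f\times\gamma_f$, where the $e_f$ are the coordinate vectors and the $\gamma_f$ span $\mathbb R^K$ and sum to zero. The columns of a generic $\Gamma$ can be rescaled to sum to zero, so the orbit $\mathcal O=G_{\mathbb C}\mu$ is dense in $\mathcal M_{\mathbb C}$. Like every orbit, it is open in its closure.

Suppose that $\Phi$ is direct and basis-free. The set on which this rational map is regular is open and invariant, and it meets $\mathcal M_{\mathbb C}$, so it contains $\mathcal O$. The values of $\Phi$ lie in the closure of $\mathcal O$, and $\Phi$ is the identity on $\mathcal O$.

Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and put

$$P_1=X\oplus\operatorname{diag}(2,-2)\oplus I_{F-4},\qquad P_2=2X\oplus\operatorname{diag}(1,-1)\oplus I_{F-4}.$$

Let $R$ exchange $\gamma_1$ and $\gamma_2$ and fix the other $\gamma_f$. Both elements $s_i=(P_i,P_i^{-T},R)$ fix $\mu$. The matrices $P_i$ are diagonalizable with the same eigenvalues, so $P_1=HP_2H^{-1}$ for some $H$. With $h=(H,H^{-T},I)$ we have $s_1=hs_2h^{-1}$. Hence $s_1$ fixes every array

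$$Y_t=(1-t)\mu+t\,h\mu,\qquad t\in\mathbb C.$$

The set of $t$ for which $\Phi$ is regular at $Y_t$ and $\Phi(Y_t)\in\mathcal O$ is Zariski open and contains 0 and 1. It is therefore connected. For these $t$, the element $s_1$ fixes $\Phi(Y_t)$ and so preserves $\mathcal E(\Phi(Y_t))$. Its trace on this space is continuous in $t$. The trace is also a sum of eigenvalues of the fixed map $M\mapsto P_1MP_1^T$, so it is constant.

At $t=0$ the space consists of the diagonal matrices, and the trace is $4+4+(F-4)$. At $t=1$ the trace equals that of $s_2$ on the diagonal matrices, which is $1+1+(F-4)$. This is a contradiction. □

## 5. A basis-free algorithm

This section proves the positive statements. For $3\le K\le F-2$, we compute a plane of weights from the data and apply (3). The steps are listed in §5.1, and the two lemmas they require are proven in §5.2. Subsection 5.3 covers the other values of $K$.

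### 5.1. Steps in the algorithm

The plane will depend only on the form $\delta_Y(w)=\det Y(w)$. Let $GL_K$ act on forms by $(R\delta)(w)=\delta(R^Tw)$. By (2),

$$\delta_{gY}=\tilde R\,\delta_Y,\qquad \tilde R=(\det P\det Q)^{1/F}R, \tag{10}$$

for any choice of the root.

The representations of $GL_K$ used here are finite-dimensional, rational, and defined over $\mathbb R$. Such a representation has *type* $e$ if $\zeta I$ acts as $\zeta^{-e}$ whenever $\zeta^F=1$. Types are residues modulo $F$, and they add under tensor products. The space $W$ of weight vectors, on which $R$ acts as $R^{-T}$, has type 1.

A *covariant* with values in a representation of type 0 is a real rational map $\sigma$ on $\mathcal Y$, regular at $\mu_0$, with $\sigma(gY)=\tilde R\sigma(Y)$. Lemma 5.2 shows that, for generic $\mu_0$, the value $\sigma(\mu_0)$ can be prescribed freely. This applies in particular to covariant linear maps between two representations of equal type.

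Let $c$ be the largest divisor of $K$ all of whose prime factors divide $F$. Write $F=F_1F_2$ and $c=c_1c_2$, with $F_1,c_1$ odd and $F_2,c_2$ powers of 2. Steps 1–4 are performed for $i=1,2$. All choices are made once, before $Y$ is given.

1. Choose $e_i$ with $e_i\equiv1\pmod{F_i}$ and $e_i\equiv0\pmod{F/F_i}$. Then $e_1+e_2\equiv1\pmod F$.
2. Choose representations $U_i$ and $V_i$ of type $e_i$ with $\dim U_i-\dim V_i=c_i$, using Lemma 5.3.
3. Choose covariant maps $L_i:U_i\to V_i$ and $L_i':V_i\to U_i$ with $L_iL_i'=I$ at $\mu_0$. Near $\mu_0$, the covariant $\Theta_i=I-L_i'(L_iL_i')^{-1}L_i$ projects onto the $c_i$-dimensional space $\mathcal K_i(Y)=\ker L_i(Y)$.
4. If $c_i>2$, choose a covariant $C_i:U_i\to U_i$ such that the restriction of $\Theta_iC_i$ to $\mathcal K_i$ has distinct real eigenvalues at $\mu_0$. Follow one eigenvalue $\lambda_i(Y)$ continuously, and replace $\mathcal K_i(Y)$ by its eigenline.
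5. Form $\mathcal K(Y)=\mathcal K_1(Y)\otimes\mathcal K_2(Y)$ inside $U=U_1\otimes U_2$. Its dimension is 1 or 2. If the dimension is 1, replace $\mathcal K$ and $U$ by $\mathcal K\oplus\mathcal K$ and $U\oplus U$.
6. Since $U$ has type 1, we may choose a covariant $L:U\to W$ that maps $\mathcal K(\mu_0)$ onto a plane separating $\mu_0$. Put $\Pi(Y)=L(Y)\mathcal K(Y)$.
7. Return $\Phi(Y)=\Psi(Y,\Pi(Y))$.

**THEOREM 5.1.** *Let $3\le K\le F-2$, and let $\mu_0\in\mathcal M$ be generic. Steps 1–7 give an algebraic basis-free decomposition at $\mu_0$. Its degree is at most $c$, and at most $c_1$ if $4\nmid c$. It is direct if $c\le2$.*

*Proof.* Separation is an open condition, so $\Pi(Y)$ separates $Y$ near $\mu_0$. Proposition 2.1 gives DC1 and DC2.

When $Y$ is replaced by $gY$, the kernels in step 3 are transformed by $\tilde R$. The operators in step 4 are transformed by similarity, so $\lambda_i(gY)=\lambda_i(Y)$ for $g$ near the identity, and the eigenlines are also transformed by $\tilde R$. Thus

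$$\Pi(gY)=\tilde R^{-T}\Pi(Y)=R^{-T}\Pi(Y),$$

and (4) gives DC3.

Applying the projectors of steps 3 and 4 to fixed vectors yields a basis of $\Pi(Y)$ that is rational in $Y$ and the $\lambda_i$ and analytic at $\mu_0$. Each $\lambda_i$ satisfies an equation of degree $c_i$ with coefficients rational in $Y$. Hence the degree of $\Phi$ is at most the product of those $c_i$ that exceed 2. If $c\le2$, step 4 is never used, and every step is rational and regular at $\mu_0$. □

The condition $c\le2$ is equivalent to $\gcd(K,F^2)\le2$. If $K$ is squarefree or is an odd divisor of $F$, then $4\nmid c$ and $c_1=N_0$, so Theorem 4.2 shows that the degree is exactly $N_0$. Transposing the slabs does not change $\delta_Y$, so the algorithm also retains the symmetry of [7, Prop. 5.1].

### 5.2. Existence of the covariants

We now justify the choices made above.

**LEMMA 5.2.** *Let $3\le K\le F-2$, and let $\Gamma$ be generic. For every $\mu_0\in\mathcal M$ with third parameter matrix $\Gamma$, every representation $S$ of type 0, and every real $s_0\in S$, there is a covariant $\sigma$ with $\sigma(\mu_0)=s_0$.*

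*Proof.* We work over $\mathbb C$. The form $\delta_0=\delta_{\mu_0}$ is a nonzero multiple of $\prod_fw^T\gamma_f$. We may assume that any $K$ of the $\gamma_f$ are independent.

First we show that the stabilizer of $\delta_0$ in $GL_K$ is $\{\zeta I:\zeta^F=1\}$. A matrix in the stabilizer permutes the $F$ projective points $[\gamma_f]$. For each permutation, the configurations that are projectively equivalent to their permuted versions form a closed set, as is seen by moving the first $K+1$ points to a standard frame. The permutations for which this set contains every configuration form a normal subgroup of the symmetric group.

This subgroup does not contain the cycle $(1\,2\,3)$. Indeed, projection from the points numbered $5,\ldots,K+2$ sends the first four points to a line, and the cycle changes their cross-ratio for generic $\Gamma$. Since $F\ge5$, the normal subgroup is trivial. For generic $\Gamma$, a stabilizing matrix therefore fixes all $F$ points, and so it is scalar.

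Next we show that the $SL_K$-orbit of $\delta_0$ is closed. Consider a nontrivial one-parameter subgroup, diagonal in some basis, with exponents $a_1\ge\cdots\ge a_K$ summing to zero. For $j<K$, at most $j$ of the $\gamma_f$ lie in the span of the first $j$ basis vectors. The lowest exponent occurring in $\delta_0$ is the sum of the lowest exponents of its factors, and so it is at most

$$a_1+\cdots+a_{K-1}+(F-K+1)a_K=(F-K)a_K<0.$$

The Hilbert–Mumford criterion [10, Thm. 2.1] states that a vector having a negative exponent for every nontrivial one-parameter subgroup is stable. In particular, the orbit is closed, and some homogeneous invariant $\varphi$ of positive degree is nonzero at $\delta_0$. We may take $\varphi$ to be real.

The $GL_K$-orbit of $\delta_0$ is then closed in the affine variety $\Omega=\{\varphi\ne0\}$. For if $t_nR_n\delta_0$ converges in $\Omega$ with $R_n\in SL_K$, the values of $\varphi$ show that a subsequence of $t_n$ has a nonzero limit, and the closedness of the $SL_K$-orbit applies.

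Because the stabilizer acts trivially on $S$, the rule $R\delta_0\mapsto Rs_0$ defines a regular map on the orbit. Extend it to a regular map $\Omega\to S$, and apply the Reynolds operator of $GL_K$. The result $\tau$ is equivariant and is unchanged on the orbit. Averaging $\tau$ with its complex conjugate makes it real. By (10), $\sigma(Y)=\tau(\delta_Y)$ is the required covariant. □

**LEMMA 5.3.** *For $i=1,2$, there are two representations of type $e_i$, possibly including the zero representation, whose dimensions differ by $c_i$.*

*Proof.* Since direct sums preserve type, it suffices to show that the greatest common divisor of the dimensions of representations of type $e_i$ divides $c_i$. Let $p$ be any prime, and let $q\ge1$ be the power of $p$ in $K$. The exterior power $S_p=\bigwedge^qW$ has type $q$. Its dimension $\binom Kq$ is congruent to $K/q$ modulo $p$, and so is prime to $p$.

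If $p\nmid F_i$, then $\gcd(q,F)$ divides $e_i$. Some tensor power of $S_p$ therefore has type $e_i$, and its dimension is prime to $p$.

If $p\mid F_i$, then $\gcd(q,F)$ divides $e_i-1$. Some $W\otimes S_p^{\otimes t}$ therefore has type $e_i$. The power of $p$ in its dimension is $q$, which is the power of $p$ in $c_i$. □

### 5.3. The remaining values of $K$

If $K=2$, distinct real eigenvalues persist under perturbation, so $\mathcal M$ is open in $\mathcal Y$. The identity map is then a direct basis-free decomposition.

Suppose that $K$ is $F-1$ or $F$, and that any $K$ columns of $\Gamma$ are independent. Every array of $\mathcal M$ near $\mu_0$ has nearby parameters, and so it equals $g\mu_0$ for some $g$ near the identity. (For $K=F-1$, first rescale the $\gamma_f$ as in the proof of Theorem 4.4.)

Let $G_0$ be the stabilizer of $\mu_0$. Its elements near the identity fix each term of $\mu_0$, so the arrays $\alpha_i\times\beta_j\times\gamma_k$, which span $\mathcal Y$, are common eigenvectors. Hence the tangent space to the orbit has a complement $\mathcal N$ invariant under these elements. Let $\mathfrak m$ be a complement to the Lie algebra of $G_0$ in that of $G$. The polynomial map

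$$(m,n)\mapsto Y=(1+m)(\mu_0+n),\qquad m\in\mathfrak m,\ n\in\mathcal N,$$

has a nonsingular derivative at zero, and therefore an algebraic local inverse. Set $\Phi(Y)=(1+m)\mu_0$.

For $g$ near the identity, write $g(1+m)=(1+m')g_0$ with $g_0\in G_0$ near the identity. Then $gY=(1+m')(\mu_0+g_0n)$, so $\Phi(gY)=g\Phi(Y)$. This is DC3, and taking $Y=\mu_0$ gives DC2. The proof of Theorem 3.1 is complete. □

## 6. Extensions to symmetric slabs and four ways

In this section we show that the divisibility obstruction disappears for symmetric slabs, and that it persists for four-way arrays.

For the symmetric problem of [7, Cor. 4.4], restrict $\mathcal Y$ to arrays with symmetric $F$-by-$F$ slabs, $\mathcal M$ to parameters with $B=A$, and $G$ to triples with $Q=P$.

**THEOREM 6.1.** *For symmetric slabs with $2\le K\le F-2$, a direct basis-free decomposition exists at generic $\mu_0$.*

*Proof.* For $K=2$, use the identity map. For $K\ge3$, consider the polynomials in $(w,w')$ that are homogeneous of degree 1 in $w$ and of degree $F-1$ in $w'$. They form a representation of type 0. Let $\ell_Y$ be a covariant with values in its dual, and apply it entrywise to define

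$$M(Y)=\ell_Y\bigl[\,Y(w)\operatorname{adj}Y(w')\,\bigr].$$

Equations (2) and (10) give $M(gY)=PM(Y)P^{-1}$. On the model,

$$M(\mu)=\det A\det B\cdot A\operatorname{diag}\bigl(\ell_\mu[q_f]\bigr)A^{-1},\qquad q_f=w^T\gamma_f\prod_{h\ne f}w'^T\gamma_h.$$

By IC3, the polynomials $q_f$ are distinct. Lemma 5.2 therefore lets us choose $\ell$ so that $M(\mu_0)$ has distinct real eigenvalues. Let $E_f$ be the spectral projectors of $M(Y)$, and put

$$\Phi(Y)_k=\sum_fE_fY_kE_f^T.$$

This is rational and regular at $\mu_0$ for the same reason as (3). It is basis-free and reproduces the model. Its values have the form (1) with $B=A$ nonsingular, and they satisfy IC3 near $\mu_0$ by continuity. □

The matrix $M(Y)$ can also be formed when the slabs are not symmetric. Its eigenvectors give a basis-free estimate of the columns of $A$, and the transposed slabs give a basis-free estimate of the columns of $B$. Once these two sets are paired, $\hat\Gamma$ can be formed as in §2. For $3\le K\le F-2$, then, what Theorem 4.2 forbids when $N_0>1$ is a rational *pairing* of the two sets. In [7, Prop. 5.1], the pairing is supplied by the common eigenvalues of the two eigenproblems.

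For $F$-by-$F$-by-$L$-by-$M$ arrays, take $\mathcal M$ to be the quadrilinear model with the identifiability conditions of [7, §6], and allow changes of basis in all four ways. *Theorem 4.2 remains true with $K=LM$.* The space $\mathcal E(\nu)$ is defined by stacking the last two ways, and $T$ consists of the quadruples of scalars with product 1. An irreducible admissible representation now has exponents $d+1,d-1,d,d$. When $p\nmid d$, (9) shows that the power of $p$ in $LM$ divides the dimension of the product of the last two factors. The proofs are otherwise unchanged.

## 7. Discussion

The use of two slabs to identify the trilinear model goes back to an argument of Jennrich reported by Harshman [5]. Later methods differ in how they select the slabs. Sands and Young [12] use sums of powers of the slabs, and [7] tries each slab in turn. Sanchez and Kowalski [11] take the weights from a singular value decomposition, which replaces dependence on a basis by dependence on an inner product. Beltrán, Breiding, and Vannieuwenhoven [2] show that reduction to a fixed pencil causes numerical instability, and Evert, Vandecappelle, and De Lathauwer [4] improve accuracy by combining several pencils. These papers study particular algorithms or algorithms based on pencils, whereas the obstructions of §4 make no assumption about pencils. We know of no earlier treatment of the existence of basis-free decompositions.

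The closest mathematical antecedents concern central simple algebras. Informally, the three ways of a generic tensor define three such algebras with split tensor product, and a basis-free fit gives a common splitting field. Albert [1] proved that two quaternion division algebras whose tensor product is not a division algebra share a quadratic subfield. Tignol and Wadsworth [14] showed that the analogue fails in odd degree. Karpenko [6] and Krashen [13] extended these results on the degrees of common splitting fields. The exceptional role of the prime 2 in Theorem 4.2 is the same phenomenon, and we do not claim it as new in that setting.

Several of the tools are also borrowed. The rank count (8) is a form of Merkurjev's description of indices by dimensions of representations [9]. Extending covariants from a closed orbit is standard [10], and §5.3 is a local version of Luna's slice construction [8]. The contribution here is the classification in Theorem 3.1, together with Theorem 6.1. Requiring the fit to reproduce the model creates the additional obstructions of Theorems 4.1 and 4.4, and §5 shows that there are no further obstructions to existence.

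The constructions are existence results. We have not bounded the polynomial degrees of the covariants, and we make no claim about their cost or numerical accuracy. The least algebraic degree is also not determined in general when $K\in\{F-1,F\}$, when $4\mid c$, or when $c\nmid F$. The negative results do have a practical consequence. Data are often compressed to an $F$-by-$F$-by-$F$ array before a direct method is applied, and for every $F\ge3$, any direct decomposition of that array depends on the bases.

## REFERENCES

[1] A. A. ALBERT, *Tensor products of quaternion algebras*, Proc. Amer. Math. Soc., 35 (1972), pp. 65–66.

[2] C. BELTRÁN, P. BREIDING, AND N. VANNIEUWENHOVEN, *Pencil-based algorithms for tensor rank decomposition are not stable*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 739–773.

[3] D. EISENBUD, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, 1995.

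[4] E. EVERT, M. VANDECAPPELLE, AND L. DE LATHAUWER, *A recursive eigenspace computation for the canonical polyadic decomposition*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 274–300.

[5] R. HARSHMAN, *Foundations of the PARAFAC procedure*, UCLA Working Papers in Phonetics, 16 (1970), pp. 1–84.

[6] N. A. KARPENKO, *Three theorems on common splitting fields of central simple algebras*, Israel J. Math., 111 (1999), pp. 125–141.

[7] S. E. LEURGANS, R. T. ROSS, AND R. B. ABEL, *A decomposition for three-way arrays*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1064–1083.

[8] D. LUNA, *Slices étales*, Mém. Soc. Math. France, 33 (1973), pp. 81–105.

[9] A. S. MERKURJEV, *Maximal indexes of Tits algebras*, Doc. Math., 1 (1996), pp. 229–243.

[10] D. MUMFORD, J. FOGARTY, AND F. KIRWAN, *Geometric Invariant Theory*, 3rd ed., Springer, Berlin, 1994.

[11] E. SANCHEZ AND B. R. KOWALSKI, *Tensorial resolution: A direct trilinear decomposition*, J. Chemometrics, 4 (1990), pp. 29–45.

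[12] R. SANDS AND F. W. YOUNG, *Component models for three-way data: An alternating least squares algorithm with optimal scaling features*, Psychometrika, 45 (1980), pp. 39–67.

[13] D. KRASHEN, *Corestrictions of algebras and splitting fields*, Trans. Amer. Math. Soc., 362 (2010), pp. 4781–4792.

[14] J.-P. TIGNOL AND A. R. WADSWORTH, *Totally ramified valuations on finite-dimensional division algebras*, Trans. Amer. Math. Soc., 302 (1987), pp. 223–250.
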